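# Sharp Signal Ceilings for Recovering Low-Rank Point Clouds from Sparse Noisy Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Signal+Noise Graph Model of Brailovskaya, Cook and Poinelli, $n$ points are perturbed by $d$-dimensional Gaussian noise and joined when their inner product passes a threshold. Their recovery theorem requires the squared radius of the cloud to be $O(d^{-1/2}\log^{-2}n)$. We study how far this cap can be raised for edge density $n^{-\gamma+o(1)}$ with $0<\gamma<1$, dimension $d\gg\log n$, and rank at most $k$, where $2\le k=o(\log n)$. Write the squared radius as $\beta\sqrt{2\log n/d}$.

For $\gamma\le\gamma_0\approx0.298$, the worst-case threshold for estimating the centered Gram matrix is exactly $\beta=(\sqrt2-\sqrt\gamma)/2$. Among clouds with no polynomially rare locations, it is $\min\{1-\sqrt\gamma,(\sqrt2-\sqrt\gamma)/2\}$ for every $\gamma$. For arbitrary clouds and $\gamma>\gamma_0$, we prove recovery below a smaller explicit constant, and show that this constant is sharp when $d\ge n^5$ and $k\to\infty$. In that regime a vanishing fraction of decoy points can hide the geometry even though the graph is connected. Our estimator is not computationally efficient.

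## 1. Introduction

A threshold graph records one bit about each inner product. Noise makes these bits quantitative, since the probability of an edge then reflects how far the clean inner product lies from the threshold. If the signal is too strong, most bits become deterministic and this information is lost.

Brailovskaya, Cook and Poinelli [BCP26] analyze a spectral embedding for deterministic point clouds observed through a noisy threshold graph. They assume that the mean squared norm $\operatorname{Tr}\Sigma$ is at most $d^{-1/2}\log^{-2}n$, and that the largest squared norm $R^2$ is of the same order as the mean. They point out that some cap is needed because the graph may disconnect, and they leave its optimal value open.

For low-rank clouds and polynomially sparse graphs, we show that the cap can be raised by a factor of order $\log^{5/2}n$ and no further. In several regimes we also find the exact constant. Three obstructions compete:

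1. Points near the origin become isolated.
2. Two halves of the cloud lose contact.
3. A few points, which we call *decoys*, imitate one cluster while supplying nearly all of its edges to another. The number of edges between the clusters then no longer reveals their distance.

When $d\ge n^5$, we prove that the third obstruction occurs in connected graphs, and that it appears before the other two if the graph is sparse enough. A single estimator succeeds up to the first of the three thresholds in every dimension $d\gg\log n$.

The closest earlier work concerns the two-point cloud $\pm\mu e_1$. Li and Schramm [LS23] observed that its communities disconnect when $\mu^2\gg\sqrt{\log n/d}$, which identifies the scale studied here. Fernandez and Zhu [FZ26] proved exact label recovery in a range ending at $\mu^2\asymp(d\log(1/p))^{-1/2}$. They also showed that isolated vertices prevent it once $\mu^2\gtrsim\log n/\log(1/p)$. Mao and Muthukumar [MM26] recover inner products of anisotropic Gaussian points in dense graphs, and Mao and Zhang [MZ24] prove a lower bound caused by high dimension. None of these works locates the ceiling for general clouds.

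With independent edge noise the model becomes a probit model. Davenport, Plan, van den Berg and Wootters [DPBW14] emphasized that noise is necessary there. Their bounds, like those for related latent space models [MM17], deteriorate exponentially with the size of the entries. Huang, Jiradilok and Mossel [HJM26] estimate latent distances under a lower bound on the mass of balls, with one sparsity parameter multiplying a Lipschitz link. In our setting, edge probabilities differ by powers of $n$, and some distances must be read from $o(n)$ edges in total.

### 1.1. Notation

Limits are as $n\to\infty$. We write $|x|$ for the Euclidean norm, $a_+=\max(a,0)$, $\Psi$ for the standard Gaussian upper tail, and $\Pi=I_n-\frac1n\mathbf 1\mathbf 1^\top$. The number of neighbors of $j$ in $S$ is $\deg(j,S)$, and $e(S,T)$ counts edges between $S$ and $T$. An event holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$.

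## 2. Model setup and results

### 2.1. The model

**Definition 2.1** (Signal+Noise Graph Model [BCP26])**.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. Put $y_i=x_i+z_i$, with independent $z_i\sim\mathcal N(0,I_d/d)$. The graph $G\sim\mathcal G_{n,d}(p,X)$ joins $i$ and $j$ when $\langle y_i,y_j\rangle\ge\tau$. Here $\tau$ is the value for which the expected number of edges is $p\binom n2$.

Throughout, $\gamma\in(0,1)$ is fixed and
$$
p=n^{-\gamma+o(1)},\qquad \frac d{\log n}\to\infty,\qquad s=\sqrt\gamma,\qquad \ell=\sqrt{2\log n},\qquad R^2=\frac{\beta\ell}{\sqrt d}. \tag{2.1}
$$
Let $\mathcal C_k(R)$ be the set of clouds of rank at most $k$ with $\max_i|x_i|\le R$. The target is $\Gamma=\Pi XX^\top\Pi$, which determines the cloud up to a rigid motion and equals $XX^\top$ for a centered cloud. Estimators see $G$, know $n,d,p,k,R$, and may be randomized.

**Definition 2.2.** A class of clouds is *recoverable* if some estimator satisfies $\|\hat\Gamma-\Gamma\|_F/(nR^2)\to0$ in probability, uniformly over the class.

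It is *unrecoverable* if there is $c>0$ such that, for all large $n$ and every estimator, some cloud in the class has $\mathbb P(\|\hat\Gamma-\Gamma\|_{\rm op}\ge cnR^2)\ge c$.

### 2.2. The estimator

Let $\varepsilon=\varepsilon_n\to0$ be the tolerance supplied by Proposition 3.1. A pair of vertex sets $(C,D)$, possibly equal, is *$g$-uniform* if all disjoint $S\subset C$ and $T\subset D$ satisfy
$$
\begin{aligned}
e(S,T)&\le n^{\varepsilon}\big(|S|+|T|+|S||T|n^{-g}\big),\\
e(S,T)&\ge |S||T|n^{-g-\varepsilon}\qquad\text{if }|S|,|T|\ge n^{g+\varepsilon}.
\end{aligned}\tag{2.2}
$$

> **Input:** the graph $G$.
>
> 1. Put each vertex in $V_2$ independently with probability $1/\log n$. Let $V_1$ be the remaining vertices.
> 2. Using only $G[V_1]$, find a partition of $V_1$ into at most $n^\varepsilon$ *parts*, and numbers $g_{CD}=g_{DC}\in[0,4]$, such that every pair of parts $(C,D)$ is $g_{CD}$-uniform. If there is none, output $0$.
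> 3. Call a set *large* if its size is at least $n^{1-3\varepsilon}$. For a large part $C$, let $C^+$ consist of the $j\in V_2$ that pass both tests:
> $$\deg(j,C)\ge|C|n^{-g_{CC}-10\varepsilon},\tag{2.3}$$
> $$\deg(j,D)\le n^{10\varepsilon}(1+|D|n^{-g_{CD}})\quad\text{for every part }D.\tag{2.4}$$
> 4. For large parts $C,D$, let $M_{CD}$ be the largest size of a matching whose edges join $C^+$ to $D^+$. Set
> $$\hat h_{CD}=\min(1,g_{CD})+1-\log_n\max(1,M_{CD}).$$
> 5. Put $\hat a_{ij}=\hat h_{CD}^{1/2}$ for $i,j$ in large parts $C,D$, and $\hat a_{ij}=0$ otherwise.
>
> **Output:** $\hat\Gamma=-(\ell/\sqrt d)\,\Pi\hat a\Pi$.

Step 2 is an exhaustive search. Condition (2.2) is a logarithmic-scale relative of sparse regularity [Koh97]. Step 3 borrows the idea of degree profiling from block models [AS15].

### 2.3. Main results

Set
$$
\beta_{\rm iso}=1-s,\qquad\beta_{\rm split}=\frac{\sqrt2-s}{2},
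$$
and let $\beta_{\rm dec}$ be the largest $\beta\ge0$ such that
$$
\max_{0\le r\le1}\Big\{\tfrac14(1+s+\beta+\beta r)^2+(s+\beta-\beta r^2)^2\Big\}\le2. \tag{2.5}
$$
The left side increases with $\beta$. It is below $2$ at $\beta=0$. It exceeds $2$ at $\beta=1-s$, as one sees by taking $r>0$ small. Hence $0<\beta_{\rm dec}<\beta_{\rm iso}$.

**Theorem 2.3** (Recovery)**.** *Assume (2.1), let $k=o(\log n)$, and fix $0<\beta<\min(\beta_{\rm split},\beta_{\rm dec})$. Then $\mathcal C_k(R)$ is recoverable.*

**Theorem 2.4** (Disconnection)**.** *Assume (2.1), allow $\beta$ to depend on $n$, and suppose $\liminf\beta>\min(\beta_{\rm split},\beta_{\rm iso})$. Then $\mathcal C_2(R)$ is unrecoverable. This holds already for clouds with four distinct points, each repeated at least $\lfloor n/4\rfloor$ times.*

**Theorem 2.5** (Decoys)**.** *Assume (2.1) and $d\ge n^5$, and fix $\beta>\beta_{\rm dec}$. There is a constant $k=k(\beta,\gamma)$ for which $\mathcal C_k(R)$ is unrecoverable. The graphs used in the proof are connected with probability $1-o(1)$.*

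When $\beta=\beta_{\rm split}$ is substituted into (2.5), the left side becomes increasing in $s$. There is therefore a number $\gamma_0$ such that $\beta_{\rm split}\le\beta_{\rm dec}$ exactly when $\gamma\le\gamma_0$. At $s=1/2$ the expression in braces is at most $1.88+0.45r-0.6r^2<2$, so $\gamma_0>1/4$. Numerically, $\gamma_0=0.298\ldots$

**Corollary 2.6** (Sharp ceilings)**.** *Assume (2.1) and $2\le k=o(\log n)$. The class $\mathcal C_k(R)$ is recoverable for fixed $0<\beta<\beta^*$, and unrecoverable for fixed $\beta>\beta^*$, in each of the following cases:*

- *$\gamma\le\gamma_0$, with $\beta^*=\beta_{\rm split}$;*
- *$\gamma>\gamma_0$, $d\ge n^5$ and $k\to\infty$, with $\beta^*=\beta_{\rm dec}$.*

The next statement, proved in Appendix A, covers the radii between the cap of [BCP26] and the critical scale.

**Proposition 2.7.** *Assume (2.1). If $k$ is fixed, $d\ge\log^{16}n$, and $d^{-1/2}\log^{-2}n\le R^2=o(\sqrt{\log n/d})$, then $\mathcal C_k(R)$ is recoverable.*

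**Remark 2.8** (Comparison with [BCP26])**.** The clouds in Theorem 2.4 have bounded condition number, no outliers and no spectral tail. They are centered when $4\mid n$. Of the hypotheses that [BCP26] places on the cloud, they violate only the cap on $\operatorname{Tr}\Sigma$.

**Remark 2.9** (What remains open)**.** Theorem 2.5 lies outside the range $d<n$ of [BCP26]. For $d<n$ and $\gamma>\gamma_0$, we only locate the ceiling for arbitrary clouds between $\beta_{\rm dec}$ and $\min(\beta_{\rm split},\beta_{\rm iso})$. Numerically these differ by less than five percent. As $s\to1$, the expression in (2.5) is
$$
2-3(1-s)+\beta(3+r-2r^2)+O((1-s)^2),
$$
so $\beta_{\rm dec}/\beta_{\rm iso}\to24/25$.

### 2.4. Applications to randomly sampled point clouds

Call a sequence of clouds *thick* if, for every fixed $\delta>0$,
$$
\min_i\#\{j:|x_j-x_i|\le\delta R\}=n^{1-o(1)}.
$$
Independent samples from a fixed law on the unit ball of $\mathbb R^k$, multiplied by $R$, are almost surely thick. This follows from compactness of the support and the law of large numbers. It covers spheres, nested spheres and curves of a fixed shape.

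**Theorem 2.10** (Thick clouds)**.** *Assume (2.1), let $k=o(\log n)$, and fix $0<\beta<\min(\beta_{\rm split},\beta_{\rm iso})$. Along every thick sequence in $\mathcal C_k(R)$, the estimator of Section 2.2 satisfies $\|\hat\Gamma-\Gamma\|_F/(nR^2)\to0$ in probability.*

The examples in Theorem 2.4 are thick. For $k\ge2$, the constant in Theorem 2.10 is thus best possible for every $\gamma\in(0,1)$ and every $d\gg\log n$. Its two branches meet at $\gamma=6-4\sqrt2$.

## 3. Proof overviews

Rescale by $v_i=(\sqrt d/\ell)^{1/2}x_i$ and $\theta=\sqrt d\,\tau/\ell$, so that $|v_i|^2\le\beta$. Define
$$
a(v,w)=\theta-\langle v,w\rangle,\qquad h(v,w)=a(v,w)_+^2 .
$$
The pair $ij$ is an edge exactly when
$$
\xi_{ij}+\xi'_{ij}\ge a(v_i,v_j),\qquad \xi_{ij}=\sqrt d\,\langle z_i,z_j\rangle/\ell. \tag{3.1}
$$
The cross term $\xi'_{ij}=\sqrt d(\langle x_i,z_j\rangle+\langle z_i,x_j\rangle)/\ell$ is a centered Gaussian of variance at most $2R^2/\ell^2$. We will often use the identity
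$$
2a(v,w)-a(v,v)-a(w,w)=|v-w|^2. \tag{3.2}
$$

The recovery theorems follow from three propositions. The first says that, on the scale of powers of $n$, the graph behaves as if its edges were independent.

**Proposition 3.1.** *Fix $\beta<\beta_{\rm split}$ and let $k=o(\log n)$. Uniformly over $\mathcal C_k(R)$,*
$$
|\theta-s|\le\beta+o(1),\qquad \mathbb P(ij\in G)=n^{-h(v_i,v_j)+o(1)}. \tag{3.3}
$$
*There is a sequence $\varepsilon\to0$ with $n^\varepsilon\to\infty$, not depending on the cloud, for which the following holds. The vertices can be partitioned into at most $n^\varepsilon$ deterministic* cells*, on each of which the $v_i$ have diameter at most $\varepsilon/100$. Choose a representative $v_I$ of each cell and put $h_{IJ}=h(v_I,v_J)$. Then, with probability $1-o(1)$ uniformly over the class, all cells $I,J$ satisfy:*

- **(E1)** *The pair $(I,J)$ is $h_{IJ}$-uniform. In particular, Step 2 succeeds.*
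- **(E2)** *For every part $C$ and every $j\in J\cap V_2$,*
$$\lfloor|C\cap I|n^{-h_{IJ}-\varepsilon}\rfloor\le\deg(j,C\cap I)\le n^\varepsilon(1+|C\cap I|n^{-h_{IJ}}).$$
- **(E3)** *If $|I|\ge n^\varepsilon$, then $|I\cap V_1|\ge|I|/2$.*
- **(E4)** *$e(I,J)\le|I||J|n^{-h_{IJ}+\varepsilon}$.*
- **(E5)** *If $I,J$ are large, there is a matching from $I\cap V_2$ to $J\cap V_2$ of size at least $n^{\min(1,2-h_{IJ})-9\varepsilon}$.*

The rest of the analysis is deterministic. A *piece* is a nonempty intersection of a part with a cell.

**Limit convention.** We consider sequences of instances satisfying (E1)–(E5), and discuss boundedly many vertices, cells and parts at a time. After passing to a subsequence, $\theta$, the numbers $g_{CD}$ and all relevant inner products converge. We then replace them by their limits, so that each vertex, cell or piece has a limiting *position*. We also assume that $\log_n|S|$ converges for each set $S$ under discussion, and call the limit its *exponent*.

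The second proposition describes the vertices that pass the degree tests.

**Proposition 3.2.** *Suppose also that $\beta<\beta_{\rm iso}$. Let $C\cap I$ be a large piece with position $v$, and put $\alpha=a(v,v)$. Then $s\le\alpha\le\theta<1$, and $I\cap V_2\subset C^+$ for large $n$. For any large piece $D\cap J$ with position $w$,*
$$
\min(1,g_{CD})=\min(1,h(v,w)). \tag{3.4}
$$
*If a vertex of $C^+$ and a cell of exponent $m$ have the same position $u$, then one of the following holds:*

- **(0)** *$u=v$.*
- **(1)** *$\langle u,v\rangle=|v|^2$ and $m\le h(u,u)$.*
- **(2)** *$\alpha^2\ge\frac12$ and $m\le(2\sqrt{2\alpha^2-1}-\alpha)_+^2$.*

Alternative (1) describes a decoy. It is displaced orthogonally from $v$, and is too rare to form a dense subgraph. Alternative (2) describes a vertex that passes because it has many neighbors among rare points of $C$. The third proposition shows that neither kind distorts the matching below $\beta_{\rm dec}$.

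**Proposition 3.3.** *Let $\beta\le\min(\beta_{\rm split},\beta_{\rm dec})$ and $0<\theta\le s+\beta$. Let $u,u',v,w$ have squared norms at most $\beta$, with $a(v,v),a(w,w)>0$, and let $m,m'\in[0,1]$. Suppose $(u,m)$ satisfies one of (0)–(2) relative to $v$, and $(u',m')$ satisfies one of them relative to $w$. Then*
$$
\min\{m,\ m',\ m+m'-h(u,u')\}\le2-h(v,w). \tag{3.5}
$$

*Proof of Theorems 2.3 and 2.10.* Take large pieces $C\cap I$ and $D\cap J$, with positions $v$ and $w$. By Proposition 3.2 and (E5),
$$
\liminf\log_nM_{CD}\ge\min(1,2-h(v,w)).
$$
For the reverse bound, some pair of cells carries an $n^{-2\varepsilon}$ fraction of a maximum matching. These cells meet $C^+$ and $D^+$ respectively. Let their positions be $u,u'$ and their exponents $m,m'$. By (E4), $\limsup\log_nM_{CD}$ is at most the left side of (3.5).

Under the hypotheses of Theorem 2.3, Propositions 3.2 and 3.3 bound this by $\min(1,2-h(v,w))$.

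For a thick sequence, a diagonal choice of $\delta$ and the pigeonhole principle give a cell with position $u$ and exponent $1$. Alternatives (1) and (2) force the exponent below $1$, so $u=v$. Likewise $u'=w$, and the same upper bound follows.

Together with (3.4), this gives $\hat h_{CD}\to h(v,w)$. Also $a(v,w)\ge s$ by (3.2), so $\hat h_{CD}^{1/2}\to a(v,w)$. The subsequence was arbitrary, so the convergence is uniform over large pieces.

With probability $1-o(1)$, at most $|V_2|+n^{1-\varepsilon}=o(n)$ vertices lie outside large pieces. All entries of $\hat a$ and of $a=(a(v_i,v_j))_{ij}$ are bounded. Hence $\|\hat a-a\|_F=o(n)$. Since $\Gamma=-(\ell/\sqrt d)\Pi a\Pi$, both theorems follow. ∎

The lower bounds are proved in Sections 6 and 7. For Theorem 2.5 we start from a configuration violating (3.5). The edges that the decoys add form a forest of bounded trees. We tune the decoys so that every such tree has exactly the same weight under two different geometries.

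## 4. Proof of Proposition 3.1

Let $H_a$ be the graph with edges $\{\xi_{ij}\ge a\}$. In the three lemmas below, $a\in\mathbb R$ and $\eta>0$ are fixed, $h=a_+^2$, and degrees and edge counts refer to $H_a$.

Put $\varrho=(\log n/d)^{1/4}$. Call $S$ *tame* if the Gram matrix of $(z_i)_{i\in S}$ is entrywise within $\varrho$ of the identity. Since $\varrho\to0$ and $\varrho^2d\gg\log n$, Bernstein's inequality shows that $[n]$ is tame with overwhelming probability.

**Lemma 4.1.** *Condition on $(z_i)_{i\in S}$, with $S$ tame, and let $j\notin S$. Then, uniformly, with overwhelming probability,*
$$
\lfloor|S|n^{-h-\eta}\rfloor\le\deg(j,S)\le n^\eta(1+|S|n^{-h}). \tag{4.1}
$$

*Proof.* The vector $(\ell\xi_{ij})_{i\in S}$ is Gaussian, with covariance equal to the Gram matrix. For any fixed number $r$ of coordinates this covariance is $I_r+o(1)$. Comparing densities gives, for distinct $i_1,\dots,i_r\in S$,
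$$
\mathbb P(j\text{ is adjacent to }i_1,\dots,i_r)=n^{-rh+o(1)}. \tag{4.2}
$$
Thus $\mathbb E\deg(j,S)^r\le n^{o(1)}(1+|S|n^{-h})^r$. Markov's inequality, with $r$ arbitrarily large, proves the upper bound.

For the lower bound, split $S$ into blocks of size $N=\lfloor n^{h+\eta}\rfloor$. It suffices to find a neighbor in each block. After normalization to unit variance, the coordinates have correlations at most $2\varrho$. By Slepian's inequality [Sle62], their maximum over a block stochastically dominates
$$
\sqrt{2\varrho}\,g_0+\sqrt{1-2\varrho}\,\max_{1\le i\le N}g_i,
$$
where the $g_i$ are independent standard Gaussians.

Choose $b>0$ with $(a_++2b)^2<h+\eta$. With overwhelming probability, $\sqrt{2\varrho}\,g_0\ge-b\ell$ and $\max_ig_i\ge(a_++2b)\ell$. The displayed quantity then exceeds $(a_++b/2)\ell$. The normalizing factors are $1+o(1)$, so the block contains a neighbor. ∎

**Lemma 4.2.** *With overwhelming probability, all disjoint $S,T\subset[n]$ satisfy (2.2), with $h,\eta$ in place of $g,\varepsilon$.*

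*Proof.* Call $j\notin S$ *bad for $S$* if (4.1) fails with $\eta/2$ in place of $\eta$. Given $(z_i)_{i\in S}$, these events are independent over $j$. The probability that some nonempty tame $S$ has at least $|S|/2$ bad vertices is therefore at most
$$
\sum_{N\ge1}n^N\big(n\cdot n^{-\omega(1)}\big)^{\lceil N/2\rceil}=n^{-\omega(1)}.
$$
Suppose that this does not happen and that $[n]$ is tame. If $|S|\le|T|$, then at least half the vertices of $T$ are good for $S$. This gives the lower bound.

For the upper bound, repeatedly delete from the larger of the two current sets a vertex that is good for the other. Stop when one set is empty. Summing the degrees at deletion gives
$$
e(S,T)\le n^{\eta/2}(|S|+|T|+2|S||T|n^{-h}).\qquad∎
$$

**Lemma 4.3.** *Fix $\mu\in(h/2,1)$, and let $S,T$ be given disjoint sets of size $\lceil n^\mu\rceil$. With overwhelming probability they are joined by a matching of size at least $n^{\min(\mu,2\mu-h)-\eta}$.*

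*Proof.* If $h<\mu$, Lemma 4.2 shows that a maximal matching leaves only $o(n^\mu)$ vertices uncovered.

If $h\ge\mu$, condition on a tame $S$. By (4.2) and the second moment method, each $j\in T$ has a neighbor in $S$ with probability at least $n^{\mu-h-o(1)}$. These events are independent, so Chernoff's bound gives $e(S,T)\ge n^{2\mu-h-o(1)}$. By Lemma 4.1, all degrees between $S$ and $T$ are $O(n^{\eta/2})$. A greedy matching has the required size. ∎

*Proof of Proposition 3.1.* Since $R\to0$, we have $\max_{ij}|\xi'_{ij}|\le\sqrt R=o(1)$ with overwhelming probability. Equation (4.2) with $r=1$ then gives the edge probabilities in (3.3) whenever $\theta$ is bounded. Monotonicity in $\theta$ and the calibration of $p$ give $|\theta-s|\le\beta+o(1)$. In particular, all $|a(v_i,v_j)|$ are at most $s+2\beta+o(1)$, which is bounded away from $\sqrt2$.

First fix a small $\varepsilon>0$. A covering argument gives a partition into $O(1/\varepsilon)^k=n^{o(1)}$ cells. Between cells $I$ and $J$, the graph $G$ is sandwiched between two graphs $H_a$. Their levels can be taken from a fixed finite grid, within $\varepsilon/20$ of $a(v_I,v_J)$. The corresponding values of $h$ are within $\varepsilon/5$ of $h_{IJ}$.

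Apply the lemmas with $\eta=\varepsilon/2$.

- Lemma 4.2 gives (E1).
- The pieces depend only on $V_1$ and $(z_i)_{i\in V_1}$, so Lemma 4.1 gives (E2).
- Chernoff's bound gives (E3), and also $|I\cap V_2|\ge|I|/(2\log n)$ for large cells.
- Markov's inequality and a union bound over $n^{o(1)}$ pairs give (E4).
- Lemma 4.3 with $\mu=1-4\varepsilon$ gives (E5).

For each fixed small $\varepsilon$, the failure probability tends to zero uniformly in $X$. A diagonal choice produces the sequence $\varepsilon_n$. ∎

## 5. Proofs of Propositions 3.2 and 3.3

**Lemma 5.1** (Comparison)**.** *If the pieces $C\cap I$ and $D\cap J$ both have size at least $n^{\min(g_{CD},h_{IJ})+4\varepsilon}$, then $|g_{CD}-h_{IJ}|\le3\varepsilon$ for large $n$. In particular, in the limit, $g_{CD}=h_{IJ}$ whenever both exponents exceed the smaller of these two numbers.*

*Proof.* Let $g\le g'$ be the two numbers. The pair of pieces is both $g$-uniform and $g'$-uniform. Choose disjoint subsets of size $N=\lfloor n^{g+4\varepsilon}/2\rfloor$. By (2.2),
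$$
N^2n^{-g-\varepsilon}\le n^\varepsilon(2N+N^2n^{-g'}).
$$
The term $2Nn^\varepsilon$ is at most half the left side, and the claim follows. ∎

### 5.1. Proof of Proposition 3.2

By (3.3), $\alpha\le\theta\le s+\beta<1$. The cell $I$ spans $n^{2-h(v,v)+o(1)}$ edges in expectation, and this cannot exceed $p\binom n2$. Hence $\alpha\ge s$. Lemma 5.1 gives (3.4), and also $g_{CC}=\alpha^2$ in the limit.

*The true cell passes.* In this step we work at finite $n$. Let $j\in I\cap V_2$. Test (2.3) follows from (E2) and $|g_{CC}-h_{II}|\le3\varepsilon$.

For (2.4), consider a piece $D\cap U$. If its size is at most $n^{h_{IU}+7\varepsilon}$, it contains at most $2n^{8\varepsilon}$ neighbors of $j$. Otherwise $h_{IU}+7\varepsilon<1$, so Lemma 5.1 applies to $C\cap I$ and $D\cap U$. The piece then contains at most $n^{4\varepsilon}(1+|D|n^{-g_{CD}})$ neighbors of $j$. Summing over at most $n^\varepsilon$ cells proves (2.4).

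*Positions that can pass.* Return to the limit, and let $j\in C^+$ have position $u$. Test (2.4) with $D=C$, combined with (E2) for $C\cap I$, gives
$$
h(u,v)\ge\alpha^2. \tag{5.1}
$$
By (2.3) and (E2), some piece of $C$, with position $q$ and exponent $\mu$, satisfies
$$
\mu-h(u,q)\ge1-\alpha^2>0. \tag{5.2}
$$

Suppose first that $\mu>\min(\alpha^2,h(q,q))$. Lemma 5.1 gives $h(q,q)=\alpha^2$, and then $h(q,v)=\alpha^2$. By (3.2), $q=v$. Now (5.1) and (5.2) give $a(u,v)=\alpha$, that is,
$$
\langle u,v\rangle=|v|^2,\qquad a(u,u)=\alpha-|u-v|^2. \tag{5.3}
$$

Suppose instead that $\mu\le\min(\alpha^2,h(q,q))$. Then (5.2) forces $\alpha^2\ge1/2$. By (3.2),
$$
a(u,u)\le2a(u,q)-a(q,q)\le2\sqrt{\mu-1+\alpha^2}-\sqrt\mu\le2\sqrt{2\alpha^2-1}-\alpha<\alpha. \tag{5.4}
$$
The third inequality holds because the expression on its left increases with $\mu$.

*Other positions are rare.* Assume $u\ne v$. In both cases above, $h(u,u)<\alpha^2\le h(u,v)$. It remains to show $m\le h(u,u)$, since (5.3) then gives alternative (1) and (5.4) gives alternative (2).

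Suppose that a cell $U$ at position $u$ has exponent $m>h(u,u)$. By (E3), some piece $D\cap U$ also has exponent $m$. Lemma 5.1 gives $g_{DD}=h(u,u)$.

Let the largest piece of $D$ have position $q'$ and exponent $m'\ge m$. The part $D$ also has exponent $m'$. Lemma 5.1 gives $h(u,q')=g_{DD}$, so by (E2) the vertex $j$ has at least $n^{m'-h(u,u)-o(1)}$ neighbors in $D$. Test (2.4) now forces $g_{CD}\le h(u,u)<m$.

Finally, apply Lemma 5.1 to $C\cap I$ and $D\cap U$. It gives $h(u,v)=g_{CD}\le h(u,u)$, a contradiction. ∎

### 5.2. Proof of Proposition 3.3

We have $\theta<1$ and $\theta+\beta\le\sqrt2$, so $h(v,w)\le2$. We may therefore assume that $m,m'>0$ and $a(v,w)>1$. By (2.5) and monotonicity in $\theta$,
$$
\tfrac14\big(1+\theta+\sqrt\beta\,|x|\big)^2+h(x,x)\le2\qquad\text{whenever }|x|^2\le\beta. \tag{5.5}
$$
If both pairs satisfy (0), then (3.5) is immediate. By symmetry, three cases remain.

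**Case 1: $(u,m)$ satisfies (1) and $u'=w$.** The vector $u^*=2v-u$ has norm $|u|$. Put $A=a(u,w)$ and $t=\theta+\sqrt\beta|u|\le\sqrt2$. Then
$$
a(v,w)=\tfrac12\big(A+a(u^*,w)\big)\le\tfrac12(A+t).
$$
If $A\le1$, then (5.5) gives $h(v,w)+m\le2$. The function $A\mapsto(A+t)^2/4-A^2$ decreases on $[1,\infty)$. So if $A>1$,
$$
h(v,w)-h(u,w)\le\tfrac14(1+t)^2-1\le1-m.
$$
Either inequality implies (3.5).

**Case 2: both pairs satisfy (1).** Put $\rho=|u|^2$ and $\rho'=|u'|^2$. Both are less than $\theta$, because $m,m'>0$. Let $b=\sqrt{\rho\rho'}$ and $x=b+\langle u,u'\rangle\in[0,2b]$.

As in Case 1, write $v$ and $w$ as averages of two vectors of equal norm. This gives $\langle v,w\rangle\ge(\langle u,u'\rangle-3b)/4$. Hence
$$
h(v,w)-h(u,u')\le(\theta+b-x/4)^2-(\theta+b-x)^2=\tfrac32(\theta+b)x-\tfrac{15}{16}x^2\le3\theta b.
$$
For the last step, $\theta\ge b$ and $x\le2b$ show that the difference is at least $3b^2-3bx+\frac{15}{16}x^2\ge0$. Since $2b\le\rho+\rho'$, we obtain
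$$
m+m'+h(v,w)-h(u,u')\le f(\rho)+f(\rho'),\qquad f(\rho)=\theta^2+\rho^2-\tfrac12\theta\rho.
$$
If $\rho\le\theta/2$, then $f(\rho)\le\theta^2\le1$. If $\theta/2\le\rho\le\theta$, then $f(\rho)\le(\theta+\rho)^2/2\le1$. The same holds for $\rho'$, which proves (3.5).

**Case 3: $(u,m)$ satisfies (2).** Put $\delta=1-\alpha^2$ and $x=a(v,w)-1>0$. Applying (5.5) to $v$ gives $\delta\ge x+x^2/4$. Thus
$$
2-h(v,w)=1-2x-x^2\ge1-2\delta-\delta^2/2.
$$
Since $m>0$, alternative (2) forces $\delta<3/7$. Use $2z-\alpha\le z^2/\alpha$ with $z=\sqrt{1-2\delta}$ to get
$$
m\le\frac{(1-2\delta)^2}{1-\delta}=1-2\delta-\delta\,\frac{1-2\delta}{1-\delta}\le1-2\delta-\frac\delta4\le2-h(v,w).\qquad∎
$$

## 6. Proof of Theorem 2.4

Both examples repeat four points $\lfloor n/4\rfloor$ times each. Any leftover vertices are placed at one of these points that has norm $R$ and positive first coordinate. Let $\delta>0$ be a small constant.

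With probability $1-n^{-10}$, all cross terms in (3.1) are $O(R)=o(\beta)$. A constant fraction of the pairs have clean inner product $R^2$. The calibration of $p$ and (4.2) therefore give
$$
\theta\ge s+\beta-o(\beta). \tag{6.1}
$$

**Two islands.** Suppose $\liminf\beta>\beta_{\rm split}$, and use the points $R(\pm\sqrt{1-\delta^2},\pm\delta)$. By (6.1), pairs whose first coordinates have opposite signs satisfy
$$
a(v_i,v_j)\ge s+2\beta(1-\delta^2)-o(\beta).
$$
For small $\delta$, an edge between such a pair requires $\xi_{ij}\ge\sqrt2+c$ for a fixed $c>0$. By (4.2), with probability $1-o(1)$ there is no such edge.

Now negate the second coordinate of $x_i$ and $z_i$ for every vertex on the left. The new cloud is a relabelling of the old one, so $\tau$ is unchanged. The noise has the same law, and edges within each side are unchanged. The two graphs thus coincide with probability $1-o(1)$.

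The two matrices $\Gamma$ differ by $(1+o(1))\delta^2nR^2$ in operator norm. For one of the clouds, any estimator errs by at least half this amount with probability at least $1/2-o(1)$.

**Isolated points.** Suppose $\liminf\beta>\beta_{\rm iso}$, and use the outer points $\pm Re_1$ and the inner points $\pm\delta Re_1$. For small $\delta$, (6.1) shows that an edge at an inner vertex requires $\xi_{ij}\ge1+c$. So, with probability $1-o(1)$, a given inner vertex is isolated whatever signs are assigned to the inner vertices.

Pair the inner vertices, and give each pair opposite signs in a uniformly random order, independently. This does not affect $\tau$. Reversing one pair leaves the graph unchanged with probability $1-o(1)$. Any rule therefore guesses, in expectation, only a $1/2+o(1)$ fraction of the inner signs.

Let $f$ be the sign vector of $\lfloor n/4\rfloor$ outer vertices of each sign, extended by zero. At each inner vertex, $(\Gamma f)_i$ has the sign of $x_i$ and magnitude $(1+o(1))\delta nR^2/2$. If $\|\hat\Gamma-\Gamma\|_{\rm op}\le c'nR^2$ with $c'$ small, the signs of $\hat\Gamma f$ are correct on at least nine tenths of the inner vertices. By Markov's inequality, this has probability at most $5/9+o(1)$. ∎

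## 7. Proof of Theorem 2.5

In this section $\theta$ is a fixed reference threshold, which defines $a$ and $h$. The calibrated threshold of a cloud is denoted by $\theta_X$.

### 7.1. Reduction to independent edges

Let $\mathbb Q_{X,\theta}$ be the law of a graph with independent edges of probabilities $\Psi(\ell a(v_i,v_j))$. Let $\mathsf e(X,\theta)$ be its expected number of edges.

**Lemma 7.1.** *Let $d\ge n^5$ and fix $k,\beta,\theta$. Suppose that $X\in\mathcal C_k(R)$ has all $a(v_i,v_j)\ge s/2$, and that*
$$
\Big|\mathsf e(X,\theta)-p\tbinom n2\Big|\le\sqrt n\log n. \tag{7.1}
$$
*Then $\mathcal G_{n,d}(p,X)$ and $\mathbb Q_{X,\theta}$ are at total variation distance $o(1)$, uniformly in $X$.*

*Proof.* We use the following theorem of [BDER16, JL15]. If $N/n^3\to\infty$ and $g_1,\dots,g_n$ are independent standard Gaussian vectors in $\mathbb R^N$, then $(\langle g_i,g_j\rangle/\sqrt N)_{i<j}$ is within $o(1)$ in total variation of a vector of independent standard Gaussians.

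Apply it to the noise orthogonal to a $k$-dimensional space containing the cloud. The noise inside that space is independent of this part. It shifts the numbers $\sqrt d\langle y_i,y_j\rangle$ by a vector of expected squared norm $O(n^2(R^2+1/d))=o(1)$. Removing this shift, and the variance factor $1-k/d$, costs $o(1)$ in total variation. Hence $\mathcal G_{n,d}(p,X)$ is within $o(1)$ of $\mathbb Q_{X,\theta_X}$.

For a single pair, write
$$
\sqrt d\langle y_i,y_j\rangle=\sqrt d\langle x_i,x_j\rangle+|y_i|g+|x_j|g',
$$
where $g,g'$ are standard Gaussians and $g$ is independent of $(y_i,g')$. This shows that the edge probabilities in the two models differ by $O(R^2+d^{-1/2})=o(n^{-2})$. Thus $\mathsf e(X,\theta_X)=p\binom n2+o(1)$.

Near $\theta$, the logarithmic derivatives of all edge probabilities with respect to the threshold are negative and of order $\ell^2$. By (7.1), moving from $\theta$ to $\theta_X$ therefore changes each probability by a relative amount $O(\sqrt n\log n/(n^2p))$. The relative entropy between the two product laws is $O(\log^2n/(np))=o(1)$. ∎

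### 7.2. The geometry

Choose $\beta'$ with $\beta_{\rm dec}<\beta'<\min(\beta,1-s)$, and put $\theta=s+\beta'<1$. For some $r\in[0,1]$,
$$
\tfrac14(1+\theta+\beta'r)^2+(\theta-\beta'r^2)^2>2. \tag{7.2}
$$
The second term is less than $1$, so $\beta'r>1-\theta$. Hence there are linearly independent $u,w\in\mathbb R^2$ with
$$
|w|^2=\beta',\qquad |u|=r|w|,\qquad a(u,w)=1.
$$
Set $v=(u-rw)/2$. Then $\langle u,v\rangle=|v|^2<|u|^2$, and (7.2) reads $h(v,w)+h(u,u)>2$. Choose $m\in(0,h(u,u))$ with $h(v,w)+m>2$.

The point $w$ lies on the boundary of the open set $\{x:|x|^2<\beta',\ a(u,x)>1\}$. Since $u$ and $v$ are linearly independent, this set contains points $w_0,w_1$ near $w$ such that
$$
\langle u,w_0\rangle=\langle u,w_1\rangle,\qquad\langle v,w_0\rangle\ne\langle v,w_1\rangle,
$$
and, for $b=0,1$,
$$
1<h(u,w_b)<1+m,\qquad h(v,w_b)-h(u,w_b)>1-m. \tag{7.3}
$$

We now define a random cloud for each $b\in\{0,1\}$. Let $L$ be a constant, chosen in Lemma 7.2. In $L+1$ new coordinates, take linearly independent vectors $\zeta_1,\dots,\zeta_L,\psi$ with $|\psi|=1$. Take also weights $\chi_1,\dots,\chi_L>0$. These choices will depend on $b$.

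- The $n_1=\lceil n/2\rceil$ left vertices receive independent types. Type $t\in[L]$ has probability $\pi_t=\chi_tn^{m-1}$ and position $u+\zeta_t/\ell$. These vertices are the decoys. The remaining type, $0$, has probability $\pi_0$ and position $v$.
- The $n_2=n-n_1$ right vertices all have position $w_b+\psi/\ell$, plus a component in one further coordinate. This component makes their squared norm equal to a number $\beta'_n\to\beta'$, which is chosen in Section 7.5 and does not depend on $b$.

For large $n$ these clouds lie in $\mathcal C_{L+4}(R)$. Define
$$
K_{tt'}=e^{a(u,u)\langle\zeta_t,\zeta_{t'}\rangle},\qquad c_t=e^{a(u,w_0)\langle\zeta_t,\psi\rangle}.
$$
The attainable parameters $\vartheta=(\chi,K,c)$ form a nonempty open set $\Omega\subset\mathbb R^L\times\mathrm{Sym}_L\times\mathbb R^L$. All estimates below are uniform on compact subsets of $\Omega$.

### 7.3. Reduction to a marked forest

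Draw the graph from $\mathbb Q_{X,\theta}$, and put
$$
q_0=\Psi(\ell a(v,v)),\qquad q=\Psi(\ell a(u,u)),\qquad\rho=n_2\Psi(\ell a(u,w_0)),\qquad\lambda=n^m.
$$
Each of $\lambda q$, $\rho$ and $q_0/q$ is at most $n^{-c}$ for some $c>0$. Recall that $\Psi(\ell a-x/\ell)/\Psi(\ell a)\to e^{ax}$ for fixed $a>0$, uniformly for bounded $x$.

Because $\langle u,v\rangle=|v|^2$, every left pair containing a vertex of type $0$ has edge probability exactly $q_0$. The left graph is therefore the union of an Erdős–Rényi graph of density $q_0$ and an independent graph $F$. Given the types, $F$ has edge probabilities $1-e^{-\kappa_{tt'}}$, where
$$
\kappa_{0t}=0\quad(t\ge0),\qquad\kappa_{tt'}=(K_{tt'}+o(1))q\quad(t,t'\ge1).
$$

Mark each left vertex $i$ with its number $\nu_i$ of right neighbors, and regard the marks as part of $F$. Let $f_t$ be the binomial law of the mark for type $t$. For fixed $\nu$,
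$$
f_t(\nu)=(1+o(1))\frac{(c_t\rho)^\nu}{\nu!}\quad(t\ge1),\qquad f_0(0)\to1,\qquad f_0(\nu)=o(n^{m-1}\rho^\nu)\quad(\nu\ge1). \tag{7.4}
$$
The last estimate follows from (7.3). It expresses the masking: decoys account for almost all cross edges.

Given $F$, the right neighborhoods of the left vertices are independent uniform sets of the prescribed sizes. The conditional law of the whole graph given $F$ thus depends on neither $b$ nor $\vartheta$. It suffices to compare the laws of $F$.

The expected number of cycles in $F$ is $O((\lambda q)^3)$. The expected number of trees with $N+1$ vertices is $O(\lambda(\lambda q)^N)$, and the expected number of marks exceeding $N$ is $O(n\rho^{N+1})$. Fix $N$, independently of $L$, so that all three are $o(1)$.

Let $\mathcal T$ be the finite set of isomorphism classes of marked trees with at most $N$ vertices and marks at most $N$. Let $\circ$ denote the single vertex with mark $0$. Let $\mathcal F$ be the set of marked graphs on the left vertices such that every component lies in $\mathcal T$, and at most $\lambda\sqrt{\log n}$ vertices lie in components other than $\circ$. The expected number of vertices that are decoys or have a positive mark is $O(\lambda)$. Hence $\mathbb P(F\in\mathcal F)\to1$.

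### 7.4. Matching the two laws

Let $\phi$ be the assignment of types, $N_t$ the number of vertices of type $t$, and $\lambda_t=n_1\pi_t$. Put
$$
Q(\phi)=\tfrac12\sum_{t,t'}\kappa_{tt'}(N_t-\lambda_t)(N_{t'}-\lambda_{t'}),\qquad \tilde\pi_t=\pi_t\exp\Big(\tfrac12\kappa_{tt}-\sum_{t'}\kappa_{tt'}\lambda_{t'}\Big).
$$
Since $\lambda q\to0$, we have $\tilde\pi_t=(1+o(1))\pi_t$. Expanding $\sum_{i<j}\kappa_{\phi_i\phi_j}$ around the means $\lambda_t$ gives the exact identity
$$
\mathbb P(\phi,F)=Ze^{-Q(\phi)}\prod_i\tilde\pi_{\phi_i}f_{\phi_i}(\nu_i)\prod_{ij\in F}\big(e^{\kappa_{\phi_i\phi_j}}-1\big), \tag{7.5}
$$
where $Z$ does not depend on $(\phi,F)$.

For $T\in\mathcal T$, let $W(T)$ be the sum, over all assignments of types to $T$, of the two products in (7.5) restricted to $T$. Then $W(\circ)\to1$. Define
$$
\sigma_T=n^{(m-1)|T|}q^{|T|-1}\prod_{i\in T}\frac{\rho^{\nu_i}}{\nu_i!},
$$
which depends on neither $b$ nor $\vartheta$. By (7.4), for $T\ne\circ$ and either value of $b$,
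$$
\frac{W(T)}{W(\circ)^{|T|}\sigma_T}\longrightarrow\Phi_T(\vartheta):=\sum_{\phi:T\to[L]}\ \prod_{i\in T}\chi_{\phi_i}c_{\phi_i}^{\nu_i}\prod_{ij\in T}K_{\phi_i\phi_j}. \tag{7.6}
$$

The next lemma adapts the argument of Erdős, Lovász and Spencer [ELS79] on the independence of connected subgraph densities.

**Lemma 7.2.** *For a suitable constant $L$, the map $\Phi=(\Phi_T)_{T\ne\circ}$ has a surjective derivative at some point of $\Omega$.*

*Proof.* With $N$ types, the polynomials $\Phi_T$ are linearly independent. Indeed, a monomial that is squarefree in $\chi$ comes from an injective $\phi$, and it determines the marked tree. So, with $M=|\mathcal T|-1$, there are parameter values $\vartheta^1,\dots,\vartheta^M$ for which the matrix $(\Phi_T(\vartheta^j))_{T,j}$ is invertible.

Take $L=NM$. Form the block-diagonal union of these parameters, and multiply the weights $\chi$ in block $j$ by a variable $x_j$. Since each $T$ is connected,
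$$
\Phi_T=\sum_jx_j^{|T|}\Phi_T(\vartheta^j).
$$
At $x=\mathbf 1$, the Jacobian in $x$ is $(|T|\Phi_T(\vartheta^j))_{T,j}$, which is invertible. Thus some maximal minor of $D\Phi$ is a nonzero polynomial. It cannot vanish on the whole open set $\Omega$. ∎

By the implicit function theorem, $\Phi$ has a continuous right inverse $\iota:\mathcal B\to\Omega$ on some closed ball $\mathcal B$, with center $y_0$. Let $\Phi^{n,b}$ be the continuous map on the left side of (7.6). For large $n$, the map
$$
y\mapsto y+y_0-\Phi^{n,b}(\iota(y))
$$
sends $\mathcal B$ into itself. Brouwer's theorem gives parameters $\vartheta_{n,b}\in\iota(\mathcal B)$ with $\Phi^{n,b}(\vartheta_{n,b})=y_0$.

Use these parameters from now on, and write $\mathbb P_b$ for the resulting law. For every $T\in\mathcal T$, the ratio $W(T)/W(\circ)^{|T|}$ is now exactly the same under the two hypotheses.

**Lemma 7.3.** *The laws of $F$ under $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance $o(1)$.*

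*Proof.* For $F\in\mathcal F$, let $\mathcal W(F)$ be the product of the common ratios over its components. Then (7.5) takes the form
$$
\mathbb P_b(\phi,F)=Z_be^{-Q(\phi)}\,\mathcal W(F)\,\mu_b(\phi\mid F).
$$
Here $\mu_b(\cdot\mid F)$ is a probability measure under which different components receive their types independently.

Let $\mathcal A$ be the event that there are at most $\lambda\log n$ decoys. Then $\mathbb P_b(\mathcal A)\to1$. Under $\mu_b(\cdot\mid F)$, each component $\circ$ is a decoy with probability $O(n^{m-1})$. Markov's inequality therefore gives $\mu_b(\mathcal A\mid F)=1-o(1)$, uniformly over $F\in\mathcal F$.

On $\mathcal A$, the deviations $|N_t-\lambda_t|$ for $t\ge1$ are at most $\lambda\log n$. Bernstein's inequality gives, for all $x>0$,
$$
\mathbb P_b(|Q|\ge x,\ \mathcal A)\le2L\exp\Big(-\frac{cx}{q\lambda\log n}\Big).
$$
Since $q\lambda\log n\to0$, it follows that
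$$
\sum_{F\in\mathcal F}\big|\mathbb P_b(F,\mathcal A)-Z_b\mathcal W(F)\mu_b(\mathcal A\mid F)\big|\le\mathbb E_b\big[|e^Q-1|\mathbf 1_{\mathcal A}\big]\to0.
$$
Thus $Z_b\mathcal W$ has mass $1+o(1)$ on $\mathcal F$, and is within $o(1)$ in $\ell^1$ of the law of $F$ under $\mathbb P_b$. Both laws are therefore within $o(1)$ of the probability measure on $\mathcal F$ proportional to $\mathcal W$. ∎

### 7.5. Calibration and conclusion

It remains to arrange (7.1). Put $S=(1-q_0)|E(F)|+\sum_i\nu_i$. Then
$$
\mathsf e(X,\theta)=\tbinom{n_1}2q_0+\tbinom{n_2}2\Psi\big(\ell(\theta-\beta'_n)\big)+\mathbb E_b[S\mid\phi].
$$
The marks are independent with bounded second moments, and $\operatorname{Var}|E(F)|=O(\lambda^2q+\lambda^3q^2)$. Hence $S$ has mean and variance $O(n)$ under both laws. By Lemma 7.3 and Chebyshev's inequality, its two means differ by $O(\sqrt n)$.

Choose $\beta_n'$ so that $\mathbb E_0\,\mathsf e(X,\theta)=p\binom n2$. This choice does not affect $F$. Since $|v|^2<\beta'$, we have $q_0=o(p)$. The right side of the graph must therefore have density $(4+o(1))p$, so $\beta'_n\to\theta-s=\beta'$, as required.

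By Chebyshev's inequality, (7.1) holds with probability $1-o(1)$ under both hypotheses. Also, all $a(v_i,v_j)$ are at least $s-o(1)$. Lemmas 7.1 and 7.3 now show that the two mixtures of Signal+Noise Graph Models are at total variation distance $o(1)$.

Let $f$ equal $1/n_1$ on the left vertices and $-1/n_2$ on the right ones, so that $|f|^2=O(1/n)$. The quantity $f^\top\Gamma f$ is the squared distance between the centroids of the two sides. With probability $1-o(1)$,
$$
f^\top\Gamma f=\frac{R^2}{\beta}\big(|v|^2+\beta'-2\langle v,w_b\rangle+o(1)\big).
$$
The values for $b=0$ and $b=1$ differ by a constant multiple of $R^2$. An estimator with operator norm error below $cnR^2$, for small $c$, would identify $b$. Under one of the hypotheses, every estimator therefore has error at least $cnR^2$ with probability at least $1/2-o(1)$.

Finally, each side contains an Erdős–Rényi graph of polynomial average degree, so each side is connected with probability $1-o(1)$. The number of left vertices with a cross edge is binomial with mean of order $\lambda\rho$, which tends to infinity by (7.3). The whole graph is thus connected with probability $1-o(1)$. ∎

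## Appendix A. Proof of Proposition 2.7

We use [FZ26, Theorem 2.3]. There are constants $C_0,p_0>0$ with the following property. Suppose a noise graph $H_a$ has edge probability $q\le p_0$, with $nq\ge C_0\log n$ and $d\ge C_0\log^2(1/q)\log n$. Then, with probability at least $1-1/n$, its adjacency matrix satisfies
$$
\|A-\mathbb EA\|_{\rm op}\le C_0\big(\sqrt{nq\log n}+nq\log(1/q)/\sqrt d\big). \tag{A.1}
$$

Put $B=\sqrt dR^2$ and $\eta=(\log n)^{-1/(2k)}$, so that $\eta B\ge\log^{-5/2}n$. Partition the cloud into at most $\log n$ cells of diameter at most $\eta R/10$, with representatives $x_I$. By (3.3), the numbers $t_{IJ}=\sqrt d(\tau-\langle x_I,x_J\rangle)$ are all $(s+o(1))\ell$. They lie in an interval of length $2B$.

Let $P(t)=\mathbb P(\ell\xi_{12}\ge t)=\mathbb E\,\Psi(t/|z_1|)$. Restricting to $|z_1|\le2$ gives
$$
P(t+x)\le e^{-x}P(t)+e^{-cd}\qquad(t\ge4,\ x\ge0). \tag{A.2}
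$$
With probability $1-o(1)$, all $\ell|\xi'_{ij}|$ are $O(R\sqrt{\log n})=o(\eta B)$. Between $I$ and $J$, the graph is then sandwiched between the noise graphs with thresholds $t_{IJ}\pm\eta B/2$ on $\ell\xi_{ij}$.

By (A.1), the edge density of each of these noise graphs between any disjoint sets of size at least $n/\log^3n$ is within a factor $1+O(\log^{-4}n)$ of its edge probability. Using (A.2), all such sets $S\subset I$ and $T\subset J$ satisfy
$$
P(t_{IJ}+\eta B)\le\frac{e(S,T)}{|S||T|}\le P(t_{IJ}-\eta B). \tag{A.3}
$$

The estimator searches for any partition into at most $\log n$ parts, and numbers $\hat t_{CD}$ in an interval of length $2B$, that satisfy (A.3). The true cells show that one exists.

Whenever $C\cap I$ and $D\cap J$ both have at least $2\lceil n/\log^3n\rceil$ vertices, (A.3) gives $|\hat t_{CD}-t_{IJ}|\le2\eta B$. These pieces cover all but $O(n/\log n)$ vertices. The remaining errors are $O(B)$, by the constraint on the interval. Let $\hat t$ be the $n\times n$ matrix with blocks $\hat t_{CD}$. Then $\hat\Gamma=-d^{-1/2}\Pi\hat t\,\Pi$ has Frobenius error $o(nR^2)$. ∎
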